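# Dynamic Validation Sets under Active Learning: A Phase Transition at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection on labels acquired by active learning (AL). A dynamic validation set gives each member of an ensemble its own random fraction $\alpha$ of the labelled pool. Each member selects the candidate that scores best on its share, and the predictions are averaged. We determine the worst-case regret of this method over all acquisition rules. We assume $n$ labels, $M$ candidates fixed before acquisition, the Brier score or a bounded log score, and validation sets drawn by independent coin tosses. Risk is measured with fresh labels at the acquired inputs.

For fixed $M$, the regret is $O(1/n)$ if and only if $\alpha<1/2$. Above one half it is $n^{-1/(2\alpha)+o(1)}$. At one half, and for Poisson bagging, it is at least of order $(\log n)/n$. For fixed $\alpha<1/2$ and polynomially many candidates it is $n^{o(1)}\min\{M^{2\alpha/(1-\alpha)}/n,\ n^{-1/2}\}$. A fraction of order $\log\log M/\log M$ gives regret $O(\log^2M/(n\log\log M))$. For large $M$ and $n\to\infty$, no data-independent way of drawing and weighting validation sets improves this order.

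## 1 Introduction

An active learner must choose which labels to buy, and must then choose a model using those labels. A separate validation set would consume the budget that AL is meant to save. When Tan, Du and Buntine [1] introduced the BEMPS acquisition functions, they proposed the *dynamic validation set* (Dynamic VS) for this reason. Each ensemble member validates on its own random 30% of the labelled pool. In their ablation study this did better than one shared split, and after the early rounds it could beat a separate set of 1000 labels.

Their convergence theorem concerns acquisition in a correctly specified model, and does not cover this step. The step needs justification because an actively acquired pool is not a random sample. Later inputs depend on earlier labels, so a random split does not produce independent parts. We ask when the method can nevertheless be trusted, and how the pool should be split.

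We answer both questions for selection among $M$ fixed candidates, none of which need be correct. The loss comes from a bounded proper score with a curvature property, such as the Brier score or a bounded log score. Regret is the excess risk over the best candidate, measured at the acquired inputs so that covariate shift plays no part.

Our first contribution is a guarantee for every acquisition rule, including BEMPS. If each label enters each validation set independently with probability $\alpha<1/2$, two members already give regret $O(1/n)$ for fixed $M$. A single validation set gives only $n^{-1/2}$ in the worst case.

Our second contribution is the exact worst-case exponent, jointly in $n$ and polynomially large $M$, for every fixed $\alpha$. One half is the threshold, and Poisson bagging lies exactly on it. Below the threshold, the price of many candidates is polynomial. It is $M^{6/7}$ for a 70/30 split.

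Our third contribution identifies the best splitting scheme, up to constants, for large $M$ and $n\to\infty$. Among all schemes that do not look at the data, the optimal regret has order
$$\frac{\log^2 M}{n\log\log M}.$$
This exceeds the classical rate $(\log M)/n$, which other aggregation rules retain under AL.

The lower bounds use acquisition rules built for the purpose. We do not claim that BEMPS attains them.

## 2 Related work

Dynamic VS [1, 2] is a form of aggregated hold-out. Maillard, Arlot and Lerasle [3] give the closest earlier analysis. For independent data and a convex risk, they show that averaging over splits is no worse than one hold-out, and transfer oracle inequalities from the hold-out. That comparison discards the gain from disagreement between members, described by Krogh and Vedelsby [4]. Our upper bounds depend on this gain.

With fixed candidates, the method is also a subsampled version of bagging [5, 6]. The similarity of half-sampling and the bootstrap is well known [7]. Poisson weights come from online bagging [8], and bagged committees have long been used for acquisition [9]. Larsen [10] proved that bagging is an optimal PAC learner for independent, realisable data. We know of no earlier determination of the regret of these ensembles on actively acquired labels.

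For independent data, the optimal rate for competing with the best of $M$ predictors is $(\log M)/n$ [11], and rules that return a single candidate cannot attain it [12]. It is attained by Q-aggregation [13, 14] and, in expectation, by exponential weights at a large enough constant temperature [15]. We borrow from Liang, Rakhlin and Sridharan [16] the strategy of offsetting noise with a deterministic margin. Their margin is quadratic in a distance $r$. Ours grows like $r\sqrt{\log r}$, which is why its constant matters.

Work on bias in AL mostly corrects the input distribution by weighting [17, 18]. The effect studied here persists when the input distribution is not at issue. It is closer to the extra logarithm in regression with adaptive designs [19]. Our proofs also use the mixture stopping rule of Robbins [20] and a martingale inequality of the kind in Fan, Grama and Liu [21].

## 3 Regret of dynamic validation sets

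An *acquisition rule* chooses $x_t$ from the earlier inputs and labels, possibly at random. The label $y_t$ is then drawn from an unknown distribution $\Pr(\cdot\mid x_t)$ on a finite set. Batch rules are included. The candidates $f_1,\dots,f_M$, with $M\ge2$, map inputs to a convex set of predictive distributions. They are fixed before acquisition. Examples are pretrained models, prompts, and checkpoints trained on other labels.

Let $\ell(p,y)\in[0,1]$ be a rescaled negative score. We assume that it is convex in $p$ and that, for some $\kappa\in(0,1]$,
$$\ell\Big(\frac{p+p'}2,y\Big)\le\frac{\ell(p,y)+\ell(p',y)}2-\kappa\big(\ell(p,y)-\ell(p',y)\big)^2. \tag{1}$$
The scores behind CoreMSE and CoreLog in [1] satisfy (1) with $\kappa=1/16$ (Appendix A.1). We write the *Brier loss* as $\frac12\|p-e_y\|_2^2$. The *bounded log loss* is $-b^{-1}\log p(y)$, for a fixed $b\ge1$ and predictions with all probabilities at least $e^{-b}$.

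The risk of a predictor, and the regret of an output $\bar f$, are
$$R(f)=\frac1n\sum_{t=1}^n\sum_y\Pr(y\mid x_t)\,\ell(f(x_t),y),\qquad \mathrm{Reg}=\mathbb E\Big[R(\bar f)-\min_jR(f_j)\Big].$$

**Algorithm 1 (resampled ensemble with $E\ge2$ members).**

1. For each member $e$, draw fresh i.i.d. weights $\omega_1,\dots,\omega_n$, independently of the data and of the other members.
2. Let $J_e$ minimise $\sum_t\omega_t\,\ell(f_j(x_t),y_t)$ over $j$, with ties going to the lowest index.
3. Return $\bar f=\frac1E\sum_ef_{J_e}$.

*Dynamic VS* uses Bernoulli weights with mean $\alpha\in(0,1)$. *Poisson bagging* uses Poisson weights with mean $\alpha=1$. The results depend on the relative variance
$$\beta=\frac{\operatorname{Var}\omega_1}{\alpha^2},$$
which is $(1-\alpha)/\alpha$ for Dynamic VS and $1$ for Poisson bagging. For a given loss and method, $\mathcal R(n,M)$ denotes the supremum of $\mathrm{Reg}$ over input spaces, label distributions, candidates and acquisition rules.

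In [1] the candidates are also retrained on the complement of each validation set. Without restrictions on training, no guarantee is then possible. Suppose the labels are fair coins and $x_t$ encodes $t,y_1,\dots,y_{t-1}$. A candidate can read nearly all validation labels from the last training input and predict them with certainty. For fixed $E$ and $\alpha$, all members prefer it to the constant prediction $1/2$ with probability tending to one, and the Brier regret tends to $1/4$. This is why we isolate the selection step.

### 3.1 A Phase Transition in the Validation Fraction

We begin with a property that holds on every dataset. For a function $u(x,y)$, put
$$T(u)=\sum_tu(x_t,y_t),\qquad\|u\|^2=T(u^2).$$
Write $\ell_j(x,y)=\ell(f_j(x),y)$ and $d_{ji}=\ell_j-\ell_i$. Let $\bar\Phi$ be the standard normal upper tail, and define
$$g(s)=\frac s{\bar\Phi(s)},\qquad\psi(r)=\sup_{s\ge1}\Big\{\sqrt\beta\,sr-\frac{40\,g(s)}{\kappa\alpha}\Big\}.$$
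The proofs of the upper bounds are in Appendix A, and those of the lower bounds are in Appendix B.

**Lemma 1 (Margin of a resampled ensemble).** *Fix any data, and let $\rho_j$ be the probability that a member selects $j$, under either weight distribution. For every $i$,*
$$\sum_j\rho_j\big[T(d_{ji})+\psi(\|d_{ji}\|)\big]\le\frac\kappa4\sum_{j,k}\rho_j\rho_k\|d_{jk}\|^2+\frac{20\log M}{\kappa\alpha}.$$

Thus either the members disagree, in which case averaging gains by (1), or they beat every distant candidate by the margin $\psi$. This gives the following guarantee.

**Theorem 1 (Fast rate for every acquisition rule).** *Assume (1), and fix $\alpha_0<1/2$ and $\eta>0$. There is $C=C(\kappa,\alpha_0,\eta)$ such that Dynamic VS with any $\alpha\le\alpha_0$ and $E\ge2$ satisfies*
$$\mathrm{Reg}\le\frac C{\alpha n}\Big(\log M+M^{2(1+\eta)\alpha/(1-\alpha)}\Big)$$
*for all $n$, all label distributions, all $M$ fixed candidates and all acquisition rules.*

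Both the restriction on $\alpha$ and the power of $M$ are necessary.

**Theorem 2 (Phase transition).** *Fix the Brier or bounded log loss. Consider Dynamic VS with a fixed $\alpha\in(0,1)$, or Poisson bagging, with any $E=E_n\ge2$. If $2\le M\le n^{O(1)}$, then as $n\to\infty$,*
$$\mathcal R(n,M)=n^{o(1)}\cdot\begin{cases}\min\{n^{-1/2},\ M^{2/\beta}\,n^{-1}\},&\beta\ge1,\\[2pt]\min\{n^{-1/2},\ M^2\,n^{-(1+\beta)/2}\},&\beta\le1.\end{cases}$$
*If $\beta=1$, then also $\mathcal R(n,M)\ge c(\log n)/n$ for some $c>0$ and all large $n$. Consequently, for fixed $M$, Dynamic VS has $\mathcal R(n,M)=O(1/n)$ if and only if $\alpha<1/2$, and Poisson bagging does not have this rate.*

Here is the intuition. For large $r$, the margin $\psi(r)$ is about $r\sqrt{2\beta\log r}$. Label noise between two candidates at distance $r$ exceeds this margin with probability about $r^{-\beta}$, and the total loss incurred is then about $r$. There are about $M^2$ pairs, so
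$$n\mathcal R\approx\max_{1\le r\le\sqrt n}\ r\min\{1,M^2r^{-\beta}\}.$$
Two batches suffice to attain this. The first is random. If it has produced a misleading pair, the second removes all other candidates from contention and makes the unlucky one slightly better. Otherwise it cancels whatever the ensemble would have gained from disagreement.

The upper bounds also apply to risk under a test distribution $\Pr(x)$. Suppose $x_t$ is drawn from a distribution $q_t$ with $\Pr(x)/q_t(x)\le W$, and validation losses carry these importance weights. Then the same upper bounds hold for test regret, multiplied by $W$ (Appendix A.3).

### 3.2 The Best Splitting Scheme

Theorem 1 suggests shrinking $\alpha$ as $M$ grows. One might hope to do better still with folds, chronological blocks, or a mixture of validation sizes.

A *splitting scheme* specifies, for each $n$ and $M$, a random finite family of sets $V_e\subseteq\{1,\dots,n\}$ and weights $a_e\ge0$ that sum to one. These are independent of the data, but may depend on one another. Member $e$ selects the best candidate $J_e$ on $V_e$, with ties going to the lowest index. The output is $\sum_ea_ef_{J_e}$.

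**Theorem 3 (Optimal splitting).** *Fix the Brier or bounded log loss. There are constants $c,C,M_0>0$ such that the following hold for every $M\ge M_0$.*

*(i) Dynamic VS with $\alpha=\frac{\log\log M}{4\log M}$ and any $E\ge2$ satisfies, for all $n$,*
$$n\,\mathcal R(n,M)\le C\,\frac{\log^2M}{\log\log M}.$$

*(ii) Every splitting scheme satisfies*
$$\liminf_{n\to\infty}\ n\,\mathcal R(n,M)\ge c\,\frac{\log^2M}{\log\log M}.$$

For (ii), the lucky candidate is given many slight variants. On almost any validation set, one variant looks better than the truly best candidate. The variants differ too little for averaging them to recover the loss.

This obstruction belongs to splitting schemes, not to the learning problem. For comparison, the usual Q-aggregation argument [13, 14] adapts directly.

**Lemma 2 (The classical rate remains attainable).** *Assume (1). Let $\pi$ minimise*
$$\sum_j\pi_jT(\ell_j)-\frac\kappa4\sum_{j,k}\pi_j\pi_k\|d_{jk}\|^2$$
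*over probability vectors. Then $\sum_j\pi_jf_j$ has $\mathrm{Reg}\le5\log M/(\kappa n)$ under every acquisition rule.*

## 4 Conclusion

For fixed candidates, random validation splits of an actively acquired pool give the rate $1/n$ against all acquisition rules exactly when their fraction is below one half. With many candidates, the fraction should decrease like $\log\log M/\log M$. In the large-sample worst case, two members with this fraction are as good, up to a constant, as any data-independent splitting scheme.

Several questions remain. Theorems 1 and 2 use independent weights, and do not treat splits of an exactly prescribed size. At $\beta=1$ and fixed $M$, we locate the rate only between $(\log n)/n$ and $n^{-1+o(1)}$. We prove no lower bound for importance-weighted validation. Finally, a guarantee for retrained candidates would need a condition that limits how much the training inputs reveal about the validation labels.

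## Appendix A. Upper bounds

Write $\Lambda=\log M$. We repeatedly use the following consequence of Jensen's inequality:
$$\mathbb Ee^{\xi_j}\le1\ \text{ for }j=1,\dots,K\quad\Longrightarrow\quad\mathbb E\max_j\xi_j\le\log K. \tag{2}$$

### A.1 Preliminaries

**The two scores.** Let $\Delta=\ell(p,y)-\ell(p',y)$. For the Brier loss, the midpoint gap in (1) is $\|p-p'\|_2^2/8$, and $\Delta^2\le2\|p-p'\|_2^2$. For the bounded log loss the gap is $b^{-1}\log\cosh(b\Delta/2)$. Since $\log\cosh z\ge z^2/(2+2|z|)$, this is at least $b\Delta^2/(8+4b)\ge\Delta^2/12$.

**Mixtures.** Define
$$A(u)=\sum_t\sum_y\Pr(y\mid x_t)u(x_t,y),\qquad N(u)=A(u)-T(u).$$
A mixture $\sum_j\pi_jf_j$ is the average of the midpoints $(f_j+f_k)/2$ with weights $\pi_j\pi_k$. Convexity and (1) therefore give
$$nR\Big(\sum_j\pi_jf_j\Big)\le\sum_j\pi_jA(\ell_j)-\kappa\sum_{j,k}\pi_j\pi_kA(d_{jk}^2). \tag{3}$$

**Martingale bounds.** For a fixed function $u$ with $|u|\le1$, and $0<\lambda<1$,
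$$\mathbb E\exp\Big(\lambda N(u)-\frac{\lambda^2\|u\|^2}{2(1-\lambda)}\Big)\le1,\qquad\mathbb E\exp\big(\|u\|^2-2A(u^2)\big)\le1. \tag{4}$$
To see this, use the pointwise inequalities
$$\exp\Big(-\lambda u-\frac{\lambda^2u^2}{2(1-\lambda)}\Big)\le1-\lambda u,\qquad e^{u^2}\le1+2u^2.$$
Together with $1+v\le e^v$, they show that each factor in (4) has mean at most one, given everything before $y_t$.

Markov's inequality with $\lambda=\sqrt{2x}/(r+\sqrt{2x})$ now gives, for $r,x>0$,
$$\Pr\big(N(u)>r\sqrt{2x}+x,\ \|u\|\le r\big)\le e^{-x}. \tag{5}$$

### A.2 Proof of Lemma 1

In this proof only the weights are random. Identify a function with its vector of values on the data. Let $J$ be the selected index, and put
$$u_j=\sum_k\rho_k\ell_k-\ell_j,\qquad V=\sum_j\rho_j\|u_j\|^2=\frac12\sum_{j,k}\rho_j\rho_k\|d_{jk}\|^2,$$
$$G=\max_j\langle\omega,u_j\rangle=\langle\omega,u_J\rangle.$$
Then $u_j\in[-1,1]^n$ and $\mathbb Eu_J=0$. Set $\theta=\kappa/10$.

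**The mean of $G$.** Both weight distributions satisfy $\log\mathbb Ee^{v\omega_t}\le\alpha(e^v-1)$. Hence $\log\mathbb Ee^{v(\omega_t-\alpha)}\le\alpha v^2$ for $|v|\le1$, and $\log\mathbb Ee^{v\omega_t}\le2\alpha v$ for $0\le v\le1$. By (2),
$$\mathbb EG=\mathbb E\langle\omega-\alpha\mathbf 1,u_J\rangle\le\theta\alpha V+\Lambda/\theta,\qquad\mathbb E\sum_t\omega_tu_{J,t}^2\le2\alpha V+\Lambda. \tag{6}$$

**The variance of $G$.** Raise $\omega_t$ by one, and let $J^-$ and $J^+$ be the selections before and after. The change in $G$ lies between $u_{J^-,t}$ and $u_{J^+,t}$, so its square is at most $u_{J^-,t}^2+u_{J^+,t}^2$.

For a Bernoulli weight, $\operatorname{Var}h(\omega_t)=\alpha(1-\alpha)(h(1)-h(0))^2$. For a Poisson weight of mean one, we have the Poincaré inequality $\operatorname{Var}h(\omega_t)\le\mathbb E(h(\omega_t+1)-h(\omega_t))^2$ and the identity $\mathbb Eh(\omega_t+1)=\mathbb E[\omega_th(\omega_t)]$. In either case the Efron–Stein inequality and (6) give
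$$\operatorname{Var}G\le\sum_t\mathbb E\big[(\alpha+\omega_t)u_{J,t}^2\big]\le3\alpha V+\Lambda. \tag{7}$$

**Comparison with candidate $i$.** Fix $s\ge1$, and let $p=\bar\Phi(s)$. The variable $\langle\omega,u_i\rangle$ is at most $G$. It has mean $\alpha T(u_i)$ and standard deviation $\sigma=\alpha\sqrt\beta\|u_i\|$.

For independent centred summands $\xi_t$, the Berry–Esseen error is at most $0.56\sum_t\mathbb E|\xi_t|^3/\sigma^3$ [22]. Here $\mathbb E|\omega_t-\alpha|^3\le(1+2/e)\operatorname{Var}\omega_t$, so the error is at most $1/\sigma$.

If $\sigma\ge2/p$, it follows that $\Pr(G\ge\alpha T(u_i)+s\sigma)\ge p/2$, and we apply Chebyshev's inequality. If $\sigma<2/p$, we use $\alpha T(u_i)\le\mathbb EG$. In both cases,
$$\alpha T(u_i)+s\sigma\le\mathbb EG+\sqrt{2\operatorname{Var}G/p}+2s/p.$$
The square root is at most $\theta\operatorname{Var}G+1/(2\theta p)$. Substituting (6) and (7) gives
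$$T(u_i)+\sqrt\beta\,s\|u_i\|\le4\theta V+\frac{2\Lambda+3g(s)}{\theta\alpha}.$$

Next, $\|d_{ji}\|\le\|u_i\|+\|u_j\|$. Since $\beta\le1/\alpha$ and $s^2\le g(s)$,
$$\sqrt\beta\,s\|u_j\|\le\theta\|u_j\|^2+\frac{g(s)}{\theta\alpha}.$$
Add the last two displays and take the supremum over $s$:
$$T(u_i)+\psi(\|d_{ji}\|)\le4\theta V+\theta\|u_j\|^2+\frac{2\Lambda}{\theta\alpha}.$$
Averaging over $j$ with weights $\rho_j$ proves the lemma, because $u_i=\sum_j\rho_jd_{ji}$. ∎

### A.3 Proof of Theorem 1 and of the upper bounds in Theorems 2 and 3

**Reduction to the noise in excess of the margin.** Let $\pi_j$ be the fraction of members that select $j$. Given the data, $\mathbb E\pi_j=\rho_j$, and $\mathbb E\pi_j\pi_k=(1-1/E)\rho_j\rho_k\ge\rho_j\rho_k/2$ for $j\ne k$. Define
$$\Omega=\max_{i,j}\big[N(d_{ji})-\psi(\|d_{ji}\|)\big].$$
Apply (3), and then Lemma 1 with $i$ a minimiser of $R(f_i)$. This gives
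$$n\,\mathrm{Reg}\le\mathbb E\Omega+\frac{20\Lambda}{\kappa\alpha}+\frac\kappa4\,\mathbb E\max_{j,k}\big[\|d_{jk}\|^2-2A(d_{jk}^2)\big]\le\mathbb E\Omega+\frac{21\Lambda}{\kappa\alpha}, \tag{8}$$
where the last step uses (2) and (4).

**A bound on $\Omega$.** Fix $q>1$. In this step, constants depend only on $q$, $\kappa$ and a positive lower bound for $\alpha\beta$. Such a bound also bounds $\beta$ from below.

For integers $k\ge0$, put $r_k=\sqrt\beta\,q^k$. Let $\Xi$ be the least nonnegative number such that, for all $i,j,k$,
$$\|d_{ji}\|\le r_k\ \Longrightarrow\ N(d_{ji})\le r_k\sqrt{2x_k}+x_k,\qquad x_k=\Xi+2\Lambda+2\log(k+2).$$
By (5) and a union bound, $\Pr(\Xi>x)\le e^{-x}$. We claim that
$$\Omega\le\frac C\alpha\,(M^2e^\Xi)^\gamma,\qquad\gamma=q^4/\beta. \tag{9}$$

Fix a pair, write $r=\|d_{ji}\|$, and take the least $k$ with $r\le r_k$. Then $r_k\le\sqrt\beta+qr$, and so $r\ge\sqrt\beta(q^k-1)/q$. Put $z=\sqrt{2x_k}$, and use $s=1+qz/\sqrt\beta$ in the definition of $\psi$. We obtain
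$$N(d_{ji})-\psi(r)\le z\sqrt\beta+\frac{z^2}2+\frac{40g(s)}{\kappa\alpha}-\sqrt\beta\,r.$$
The first two terms sum to at most $\beta s^2/2\le g(s)/\alpha$. The usual lower bound for the normal tail gives
$$g(s)\le Cs^2e^{s^2/2}\le C'e^{q(s-1)^2/2}=C'e^{q^3x_k/\beta}.$$
With $H=(M^2e^\Xi)^{q^3/\beta}\ge1$, it follows that
$$\alpha\big[N(d_{ji})-\psi(r)\big]\le CH(k+2)^{2q^3/\beta}-\alpha\beta\,(q^k-1)/q.$$
The right side can be positive only when $k\le C'\log(2H)$. It is therefore at most $C''H^q$, which proves (9).

**Theorem 1.** Here $\alpha\beta=1-\alpha\ge1/2$. Choose $q>1$ with $q^4\le1+\eta$ and $q^4\alpha_0/(1-\alpha_0)<1$. Then $\mathbb Ee^{\gamma\Xi}\le1/(1-\gamma)$ is bounded uniformly over $\alpha\le\alpha_0$. Combine (8) and (9). ∎

**Theorem 3(i).** Take $\alpha_0=1/4$ and $\eta=1/2$ in Theorem 1. The power of $M$ is then at most $M^{4\alpha}=\log M$. ∎

**The upper bound in Theorem 2.** Constants may now depend on $\alpha$. Azuma's inequality gives $\max_{i,j}N(d_{ji})\le C\sqrt{n\log(Mn)}$ except with probability $1/n$. Also $N(d_{ji})\le2n$ and $\psi\ge-C$. By (9),
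$$\mathbb E\Omega\le C+C\,\mathbb E\min\big\{(M^2e^\Xi)^\gamma,\ \sqrt{n\log(Mn)}\big\}.$$
A minimum is at most any weighted geometric mean. Thus, for $\vartheta\in[0,1]$ with $\gamma\vartheta<1$, (8) gives
$$n\,\mathrm{Reg}\le M^{2\gamma\vartheta}\,n^{(1-\vartheta)/2+o(1)}.$$
The choice $\vartheta=0$ gives the first term of each minimum. For the second term, take $\vartheta=1$ if $\beta>1$, and $\vartheta\uparrow1/\gamma$ if $\beta\le1$. Then let $q\downarrow1$. ∎

**Importance weights.** Multiply the loss at step $t$ by $\Pr(x_t)/(Wq_t(x_t))\in[0,1]$. This preserves (1). Let $A$ average over $x_t\sim q_t$ as well as over $y_t$. Then $A(\ell_j)$ is $n/W$ times the test risk of $f_j$. Inequalities (3)–(5) hold as before, conditioning on the past before $x_t$. The rest of the proof is unchanged.

### A.4 Proof of Lemma 2

At the minimiser, the derivative towards any vertex $i$ is nonnegative. That is,
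$$\sum_j\pi_j\Big[T(d_{ji})+\frac\kappa2\|d_{ji}\|^2\Big]\le\frac\kappa2\sum_{j,k}\pi_j\pi_k\|d_{jk}\|^2.$$
Together with (3), this gives
$$n\,\mathrm{Reg}\le\mathbb E\max_{i,j}\Big[N(d_{ji})-\frac\kappa2\|d_{ji}\|^2\Big]+\frac\kappa2\,\mathbb E\max_{j,k}\big[\|d_{jk}\|^2-2A(d_{jk}^2)\big].$$
Apply (2) and (4) with $\lambda=\kappa/(1+\kappa)$. The sum is at most $4\Lambda/\kappa+\kappa\Lambda\le5\Lambda/\kappa$. ∎

## Appendix B. Lower bounds

We use Cramér's moderate deviation theorem [23, Chapter VIII] in the following form. Take $k$ independent centred variables whose laws belong to a fixed finite family of nondegenerate laws with finite moment generating functions. Their standardised sum is at least $z$ with probability $(1+o(1))\bar\Phi(z)$ as $k\to\infty$, uniformly for $0\le z\le k^{1/7}$.

### B.1 The construction

Labels are $\pm1$. An input specifies a *vote* $v_j\in\{\pm1\}$ for each candidate, and is either *noisy* or *sure*. A noisy input has a fair label, and a sure input has label $+1$. Every combination is available in as many copies as needed.

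Candidate $j$ gives label $y$ the probability $(1+\delta v_jy)/2$, where $0<\delta\le1/6$. A member therefore selects a candidate with the largest weighted tally $\sum_t\omega_tv_j(x_t)y_t$. Unused queries go to *padding* inputs, at which all votes are $+1$. These affect neither selection nor total regret.

Let $\varphi(w)$ be the loss of giving probability $(1+w)/2$ to the observed label. Put $c_0=1$ for the Brier loss and $c_0=2/b$ for the bounded log loss. Then $\varphi(-\delta)-\varphi(\delta)\ge c_0\delta$, and $\varphi''\le c_0$ on $[-\delta,\delta]$.

Let $p_t$ be the ensemble weight on candidates that vote $-1$ at $x_t$. By Taylor's theorem, averaging the predictions gains at most $2c_0\delta^2p_t(1-p_t)$ over averaging the losses. At a noisy input all candidates have the same risk. So if some candidate votes $+1$ at every queried sure input, then
$$X:=\frac n{c_0}\Big(R(\bar f)-\min_jR(f_j)\Big)\ge\delta\sum_{t\text{ sure}}p_t-2\delta^2\sum_tp_t(1-p_t). \tag{10}$$

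**Cancelling.** After any $k$ noisy queries, the rule may query $k$ sure inputs at which only candidate 1 votes $+1$. If that candidate has ensemble weight $\pi_1$, then (10) gives
$$X\ge(\delta-4\delta^2)k(1-\pi_1)\ge0.$$

**The two-batch rule.** Partition the candidates into groups. First query $k$ noisy inputs, with one independent fair vote per group at each. The unweighted group tallies $U_i$ are then independent simple random walks of length $k$. Choose distinct groups $i^+$ and $i^-$ with the largest and smallest tallies. The second batch has three parts:

- **(a)** $m\le k$ sure inputs at which only group $i^-$ votes $+1$;
- **(b)** $k$ sure inputs at which only groups $i^+$ and $i^-$ vote $+1$;
- **(c)** $k'$ noisy inputs at which the candidates in $i^+$ have independent fair votes, and all others vote $+1$.

Let $\pi_-$ be the ensemble weight on $i^-$, and $\pi_0$ the weight outside both groups. Except in part (c), group $i^+$ is unanimous, so $p_t(1-p_t)\le\pi_-+\pi_0$. By (10) and $\delta\le1/6$,
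$$\begin{aligned}X&\ge\delta m(1-\pi_-)+\delta k\pi_0-6\delta^2k(\pi_-+\pi_0)-\delta^2k'/2\\&\ge\delta m(1-\pi_-)-6\delta^2k\pi_--\delta^2k'/2.\end{aligned} \tag{11}$$
This bound is affine in $\pi_-$. It is therefore enough to bound the probability that one member selects from $i^-$.

### B.2 The exponents in Theorem 2

Fix $a\in(0,1]$ and $\eta>0$. Use singleton groups, and set
$$\delta=\tfrac16,\quad k=\lfloor n^a/3\rfloor,\quad m=\lfloor\sqrt k\rfloor,\quad k'=0,\quad z^2=\tfrac12(1+\eta)\beta\log k.$$
Call the first batch *successful* if $\max_iU_i\ge z\sqrt k$, $\min_iU_i\le-z\sqrt k$, and every pair of candidates disagrees on between $k/2-k^{3/4}$ and $k/2+k^{3/4}$ of its inputs. On success, query the second batch. Otherwise cancel.

By moderate deviations, $\Pr(U_1\ge z\sqrt k)=k^{-(1+\eta)\beta/4+o(1)}$. Look for a large tally in one half of the candidates and a small tally in the other. These two events are independent. The disagreement condition fails with probability at most $M^2e^{-2\sqrt k}$, which is negligible because $M\le n^{O(1)}$. Hence
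$$\Pr(\text{success})\ge k^{o(1)}\min\{1,\ M^2k^{-(1+\eta)\beta/2}\}.$$

Condition on successful data. Half the weighted lead of $i^+$ over $i^-$ has the form $\sum_{t\in I}\omega_t\zeta_t$, where
$$\zeta_t\in\{\pm1\},\qquad|I|=(1+o(1))k/2,\qquad\sum_{t\in I}\zeta_t\ge(z-1)\sqrt k.$$
Its mean is at least $(1+o(1))z\sqrt{2/\beta}$ standard deviations. By moderate deviations it is nonpositive with probability at most $k^{-(1+\eta)/2+o(1)}=o(k^{-1/2})$. By (11), the conditional mean of $X$ is at least $\sqrt k/12$ for large $k$. Since $X\ge0$ after cancelling,
$$n\,\mathcal R(n,M)\ge k^{1/2+o(1)}\min\{1,\ M^2k^{-(1+\eta)\beta/2}\}.$$

Passing to subsequences, we may assume $\log M/\log n\to\mu$. If $\beta\le1$, take $a=1$. If $\beta>1$ and $\mu>0$, take $a=\min\{1,4\mu/\beta\}$. If $\beta>1$ and $\mu=0$, let $a\downarrow0$. Finally let $\eta\downarrow0$. This matches the upper bound in each case. ∎

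### B.3 The critical case of Theorem 2

Let $\beta=1$. We use two candidates, and any others copy the second. Repeatedly query noisy inputs with votes $(+1,-1)$. Put $B_t=y_1+\dots+y_t$ and
$$Z_t=\frac12\int_{-1}^1\prod_{s\le t}(1+hy_s)\,dh=\frac{2^t}{(t+1)\binom t{(t+B_t)/2}}.$$
This is a martingale with mean one. Let $\tau$ be the first time that $Z_t\ge300$. Then $\Pr(\tau<\infty)\le1/300$, and $Z_\tau\le600$ when $\tau$ is finite.

Hoeffding's inequality gives
$$Z_t\ge e^{B_t^2/(2t)}/(t+1). \tag{12}$$
Hence $B_\tau^2=O(\tau\log\tau)$. In this range Stirling's formula gives $Z_\tau\asymp\tau^{-1/2}e^{z^2/2}$, where $z=|B_\tau|/\sqrt\tau$. Thus $z^2=\log\tau+O(1)$.

Fix a large constant $t_0$. If $t_0\le\tau\le n/2$, stop at $\tau$ and query $m=\lfloor\tau/|B_\tau|\rfloor$ sure inputs at which only the trailing candidate votes $+1$. Otherwise cancel at time $\min\{\tau,\lfloor n/2\rfloor\}$.

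**Regret after stopping.** Condition on the data in the first case. The mean weighted lead of the leading candidate, in standard deviations, is
$$z'=\frac{|B_\tau|-m}{\sqrt{\tau+m}},\qquad z^2-3\le z'^2\le z^2.$$
By moderate deviations, the weight $\pi$ on the trailing candidate satisfies
$$\mathbb E\pi\le2\bar\Phi(z')\le C_1/|B_\tau|\le1/2,$$
where $C_1$ is absolute and $t_0$ is large enough. Inequality (10) gives $X\ge\delta m(1-\pi)-4\delta^2\tau\pi$. Also $m\ge\tau/(2|B_\tau|)$. With $\delta=\min\{1/6,1/(32C_1)\}$, we conclude that
$$\mathbb EX\ge\frac\delta8\,\mathbb EF,\qquad F=\frac\tau{|B_\tau|}\mathbf 1\{t_0\le\tau\le n/2\}.$$

**Change of measure.** Let $\Pr_h$ and $\mathbb E_h$ refer to i.i.d. labels with mean $h$. Then
$$600\,\mathbb EF\ge\mathbb E[Z_\tau F]=\frac12\int_{-1}^1\mathbb E_hF\,dh.$$
For $n^{-1/3}\le h\le t_0^{-1/2}$ we have three estimates.

1. Up to time $h^{-2}$, the likelihood ratio has second moment at most $e$. By Cauchy–Schwarz, $\Pr_h(\tau\le h^{-2})\le\sqrt{e/300}<1/10$.
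2. The sequence $B_t/t$ is a reverse martingale. By Doob's inequality, $\Pr_h(\sup_{t\ge h^{-2}}|B_t/t-h|>3h)\le1/9$.
3. At $t=\lfloor n/2\rfloor$, Chebyshev's inequality gives $B_t\ge ht/2$ with probability $1-O(n^{-1/3})$. For large $n$, (12) then forces $\tau\le n/2$.

So for large $n$, $F\ge1/(4h)$ with $\Pr_h$-probability at least $1/2$. Integrating over this range of $h$ gives $\mathbb EF\ge c\log n$. This proves the critical lower bound. The last sentence of Theorem 2 follows from it, Appendix B.2 and Theorem 1. ∎

### B.4 Proof of Theorem 3(ii)

**Reduction to coin tosses.** Draw a member $e$ with probability $a_e$, and let $\omega\in\{0,1\}^n$ be the indicator of $V_e$. The expectation of the bound (11) depends on the scheme only through the law of $\omega$.

Fix an integer $D$, and partition the laws on $\{0,1\}^D$ into finitely many cells of total variation diameter at most $1/D$. Colour each increasing $D$-tuple of indices by the cell containing the law of $\omega$ on that tuple. By Ramsey's theorem, for large $n$ there is a set $I_n$ of $2D$ indices whose $D$-tuples all have the same colour. Let $D=D(n)\to\infty$ slowly enough for this to hold.

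Take a subsequence of $n$ that realises the lower limit in the theorem. Pass to a further subsequence along which $(\omega_t)_{t\in I_n}$, extended by zeros, converges in law in $\{0,1\}^{\mathbb N}$. Any increasing tuple among the first $D$ positions can be extended to a $D$-tuple by appending later positions. So in the limit, all increasing tuples of a given length have the same law.

By the theorem of de Finetti and Ryll-Nardzewski [24, Theorem 1.1], an infinite sequence with this property is a mixture of i.i.d. sequences. The limit is therefore i.i.d. Bernoulli$(\alpha)$, with $\alpha$ drawn from some law $\nu$ on $[0,1]$.

Given any fixed instance of the two-batch rule, place its queries at the first indices of $I_n$ and pad elsewhere. The expectation of the bound (11) then converges to its value under this mixture. It remains to choose an instance for an arbitrary $\nu$.

**The instance.** Use $K=\lfloor\sqrt M\rfloor$ groups, each with at least $K$ candidates. Put
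$$\lambda=\log K,\qquad q=\frac{6\log\lambda}\lambda,\qquad r=\frac{\sqrt\lambda}{4q},$$
$$m=\lfloor\sqrt{k\lambda}\rfloor,\qquad k'=\lfloor qk\rfloor,\qquad\delta=r/\sqrt k.$$
Take $M_0$ large enough that $q\le1$ and $\log\lambda\ge4$. We let $k\to\infty$ with $M$ fixed, so eventually $\delta\le1/6$ and $m\le k$.

Let $P_k(\alpha)$ be the probability, over the data and Bernoulli$(\alpha)$ weights, that a member selects from $i^-$. We claim that
$$\limsup_{k\to\infty}P_k(\alpha)\le2/\lambda\qquad\text{for every }\alpha\in[0,1]. \tag{13}$$

If $\alpha=0$, candidate 1 is selected. It belongs to $i^-$ with probability tending to $1/K\le2/\lambda$.

Let $\alpha>0$, and divide all weighted tallies by $\sqrt{\alpha k}$. By the multivariate central limit theorem, the following limits hold jointly, with independent standard normal variables $G_i,H_i,H'_0,H'_1,\dots$

- In the first batch, $U_i/\sqrt k$ tends to $G_i$, and the weighted tally of group $i$ tends to $\sqrt\alpha\,G_i+\sqrt{1-\alpha}\,H_i$.
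- Part (a) gives $i^-$ an advantage of $2\sqrt{\alpha\lambda}$ over $i^+$. Part (b) treats the two groups equally.
- In part (c), group $i^-$ receives $\sqrt q\,H'_0$, and candidate number $l$ of group $i^+$ receives $\sqrt q\,H'_l$.

To be selected, a candidate in $i^-$ must at least tie with every candidate in $i^+$. The largest and smallest $G_i$ are almost surely unique. Hence $\limsup_kP_k(\alpha)$ is at most the probability that
$$\sqrt{1-\alpha}\,(H_{i^-}-H_{i^+})+\sqrt q\,H'_0\ \ge\ \sqrt\alpha\Big(\max_iG_i-\min_iG_i-2\sqrt\lambda\Big)+\sqrt q\max_{1\le l\le K}H'_l.$$
The left side is centred normal with variance at most 3. The maximum of $K$ independent standard normal variables is below $\sqrt\lambda$ with probability at most $\exp(-K\bar\Phi(\sqrt\lambda))\le\exp(-K^{1/3})$ for large $K$. Outside three such events, the right side is at least $\sqrt{q\lambda}$. The probability is therefore at most
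$$e^{-q\lambda/6}+3e^{-K^{1/3}}\le2/\lambda,$$
after increasing $M_0$ if necessary. This proves (13).

By Fatou's lemma applied to $1-P_k$, the bound (13) survives integration over $\nu$. Substituting in (11), and using $12/\lambda\le q/2$, gives
$$\liminf_{k\to\infty}\mathbb EX\ \ge\ r\sqrt\lambda\Big(1-\frac2\lambda\Big)-\frac{12r^2}\lambda-\frac{qr^2}2\ \ge\ \frac{r\sqrt\lambda}2-qr^2=\frac{\lambda^2}{96\log\lambda}.$$
Fix $k$ large enough that the expectation of the bound (11) is at least half of this value. The reduction above then yields
$$\liminf_{n\to\infty}n\,\mathcal R(n,M)\ge\frac{c_0\lambda^2}{192\log\lambda}.$$
Since $\lambda\asymp\log M$, the theorem follows. ∎
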